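# The worst-case coverage of conformal online model aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal online model aggregation (COMA) merges $K$ conformal prediction sets by a weighted vote, with weights learned from the sizes of earlier sets. Its $1-2\alpha$ coverage guarantee assumes that weights and errors are negatively correlated. We ask how much coverage can be lost without this assumption. For arbitrary full conformal predictors, bounded losses and a constant learning rate $\eta$, the worst-case loss of coverage on exchangeable data has exact order $\min\{1,\sqrt\eta\,\log\log K\}$. On iid data it has order $\min\{1,\sqrt{\eta\log\log K}\}$, up to a factor $\sqrt{\log\log\log K}$. Thus a small learning rate makes COMA approximately valid at every round, and independence changes the worst case. With AdaHedge weights, coverage can be exponentially small even on iid data.

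## 1 Introduction

An analyst who runs several conformal predictors on a data stream would like to favor those that have produced small sets. The COMA method of Gasparin and Ramdas (2024a) does this by an exponentially weighted majority vote. Since the weights depend on the data, they might favor exactly the predictors that are about to fail. Gasparin and Ramdas exclude this by a negative correlation assumption, which they check empirically.

How well can past set sizes forecast the next conformal error? At first sight, they can do so perfectly: the error of a full conformal predictor can be essentially determined by its training data (Bian and Barber, 2023). However, the predictor cannot tell which observation came last. A forecast of its error therefore needs information about *recent* observations, and exponential weights acquire such information slowly. We turn this observation into upper and lower bounds.

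### 1.1 Related work

The factor 2 in the miscoverage of the vote is unavoidable even with fixed weights (Gasparin and Ramdas, 2024b). For data-dependent choices, the closest work is Hegazy et al. (2025), who control miscoverage through the stability of the selection rule. Applied to exponential weights at round $t$, their bound inflates $\alpha$ by $e^{\eta t}$. Bounds based on the total information used in selection (Russo and Zou, 2016; Banerjee, 2026) likewise give a vanishing correction only while $\eta t$ is small, before the weights have learned anything. Our bounds are uniform in $t$.

Other approaches change the procedure. They recalibrate on additional data (Wong et al., 2025), symmetrize the selection (Liang, Zhu and Barber, 2024), or feed errors back to control time-averaged coverage (Lai and Raskutti, 2026). We study the unmodified vote at each round.

Treating the last $m$ observations as an exchangeable batch is an idea of Liang and Barber (2023), who use it for stable algorithms. We assume no stability of the predictors. Conditioning information bounds on the sample is in the spirit of Steinke and Zakynthinou (2020), and Asadi, Abbe and Verdú (2018) chain such bounds over a hypothesis space. Our chaining is over time. Other differences between iid and exchangeable data are discussed by Vovk (2025).

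### 1.2 Summary of contributions

Write $\Lambda=\log_2\log_2K$. Let $\Gamma_{\rm ex}$ and $\Gamma_{\rm iid}$ be the worst-case excess of COMA's miscoverage over $2\alpha$, for exchangeable and iid data respectively.

- For exchangeable data, Theorems 3.1 and 5.2 give the exact order:
$$c\min\{1,\sqrt\eta\,\Lambda\}\le\Gamma_{\rm ex}\le C\min\{1,\sqrt\eta\,\Lambda\}.$$
- For iid data, Theorems 4.2 and 5.1 give
$$c\min\{1,\sqrt{\eta\Lambda}\}\le\Gamma_{\rm iid}\le C\sqrt{\eta\Lambda\ln(e\Lambda)}.$$
- Proposition 6.1 shows that no such guarantee holds for AdaHedge, the update recommended for COMA.

**Paper outline.** Section 2 fixes the setting. Sections 3 and 4 prove the upper bounds, and Section 5 the lower bounds. Section 6 treats AdaHedge, and Section 7 concludes.

## 2 Problem setup

Fix $\alpha\in(0,1/2)$, $\eta\in(0,1]$ and $K\ge4$, so that $\Lambda\ge1$. Constants $C$ are universal, and constants $c>0$ depend only on $\alpha$.

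Observations $Z^{(r)}=(X^{(r)},Y^{(r)})$ take values in a standard Borel space. Let $D^{(r)}$ be the multiset of the first $r$ observations. At round $r$, expert $k$ has a measurable score $s_k^{(r)}(z;D)$, defined for multisets $D$ of size $r$. The expert *flags* $z\in D$ if at most $\alpha r$ points of $D$ score at least as high as $z$. In particular, it flags at most $\alpha r$ points.

The full conformal set $\mathcal C_k^{(r)}$ consists of those $y$ for which $(X^{(r)},y)$ is not flagged when added to $D^{(r-1)}$. Split conformal prediction with a pretrained model is a special case. The error indicator $\phi_k^{(r)}=\mathbf 1\{Y^{(r)}\notin\mathcal C_k^{(r)}\}$ equals one exactly when $Z^{(r)}$ is flagged in $D^{(r)}$.

The loss $\ell_k^{(r)}$ is the size of $\mathcal C_k^{(r)}$. We assume that losses in the same round differ by at most 1; another bound just rescales $\eta$. COMA uses
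$$W_k^{(t)}\propto\exp\Big(-\eta\sum_{r<t}\ell_k^{(r)}\Big),\qquad
\mathcal C_M^{(t)}=\Big\{y:\sum_kW_k^{(t)}\mathbf 1\{y\in\mathcal C_k^{(t)}\}>\frac{1+U}2\Big\},$$
where $U$ is independent and uniform on $[0,1]$. Hence
$$\mathbb P(Y^{(t)}\notin\mathcal C_M^{(t)})=\mathbb E\min\Big\{1,\,2\sum_kW_k^{(t)}\phi_k^{(t)}\Big\}.\tag{1}$$

Define $\Gamma_{\rm ex}$ as the supremum of (1), minus $2\alpha$, over all $t$, all exchangeable laws of $(Z^{(1)},\dots,Z^{(t)})$, and all families of at most $K$ such experts. Define $\Gamma_{\rm iid}$ by restricting to iid laws.

We repeatedly use the Donsker–Varadhan inequality
$$\mathbb E_Pg\le \mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^g.\tag{2}$$
We also use two facts from Hoeffding (1963). A centered variable with range 1 has moment generating function at most $e^{\lambda^2/8}$. The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement. We call these facts, and the tail bounds they imply, *Hoeffding's bounds*.

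## 3 Coverage under exchangeability

Fix $t$, and index the data by *age*: $V_i=Z^{(t+1-i)}$, so $V_1$ is the test point. Draw an expert $A$ from $W^{(t)}$, and let $f_i$ indicate that $A$ flags $V_i$ in $D^{(t)}$. Put
$$\bar f_m=\frac1m\sum_{i\le m}f_i,\qquad\beta_m=\mathbb E\bar f_m.$$
Then $\beta_1=\mathbb E\sum_kW_k^{(t)}\phi_k^{(t)}$, and the miscoverage of COMA is at most $2\beta_1$.

**Theorem 3.1.** *For exchangeable data and every $t$,*
$$\mathbb P(Y^{(t)}\notin\mathcal C_M^{(t)})\le2\beta_1\le2\big(\sqrt\alpha+(\Lambda+3)\sqrt\eta\big)^2.$$

*Proof.* For $m\le t$, let $\mathbb P_m$ be the joint law of the data and $A$ when $A$ is instead drawn from $W^{(t+1-m)}$. These weights depend only on $V_{>m}$. So under $\mathbb P_m$, given $(A,D^{(t)},V_{>m})$, the last $m$ points are in uniformly random order.

The vector $W^{(t)}$ is an exponential tilt of $W^{(t+1-m)}$ by a function of range at most $\eta m$. Therefore
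$$e^{-\eta m}\le\frac{d\mathbb P}{d\mathbb P_m}\le e^{\eta m},\qquad
\mathrm{KL}(\mathbb P\|\mathbb P_m)\le d_m:=\min\{\eta m,\eta^2m^2/8\}.\tag{3}$$
For the quadratic bound, the divergence of a tilt by $g$ is $\int_0^1s\operatorname{Var}_s(g)\,ds$, with the variance taken under the tilt by $sg$. Since $W^{(1)}$ is uniform, we also have
$$\mathrm{KL}(\mathbb P\|\mathbb P_t)\le\min\{\eta t,\ln K\}.\tag{4}$$

Let $2m\le t$. Under $\mathbb P_{2m}$, the $2m\bar f_{2m}$ flagged points among the last $2m$ occupy uniformly random positions. Hoeffding's bounds give
$$\mathbb E_{2m}\exp\{\lambda m(\bar f_m-\bar f_{2m})-\lambda^2m\bar f_{2m}/4\}\le1.$$
By (2), $\beta_m-\beta_{2m}\le d_{2m}/(\lambda m)+\lambda\beta_{2m}/4$ for all $\lambda>0$. Optimizing gives $\beta_m\le\beta_{2m}+\sqrt{\beta_{2m}d_{2m}/m}$, and hence
$$\sqrt{\beta_m}\le\sqrt{\beta_{2m}}+\min\{\sqrt{\eta/2},\ \eta\sqrt{m/8}\}.\tag{5}$$

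Let $n$ be the largest power of two not exceeding $\min\{t,2\eta^{-1}\ln K\}$. The right side of (4) is then at most $2\eta n$. At most $\alpha t$ points are flagged, so $\ln\mathbb E_te^{\lambda n\bar f_n}\le n\alpha(e^\lambda-1)$ for $\lambda\ge0$. If $\beta_n>\alpha$, applying (2) with $\lambda=\ln(\beta_n/\alpha)$ gives
$$2\eta\ge\beta_n\ln(\beta_n/\alpha)-\beta_n+\alpha\ge2(\sqrt{\beta_n}-\sqrt\alpha)^2.$$
The last step is $x^2\ln x^2-x^2+1\ge2(x-1)^2$ for $x\ge1$, which follows by differentiation. In all cases, $\sqrt{\beta_n}\le\sqrt\alpha+\sqrt\eta$.

Now sum (5) over $m=1,2,4,\dots,n/2$. The terms with $m\le4/\eta$ total at most $(1+\sqrt2)\sqrt\eta$. The others have $4<\eta m\le\ln K$, so there are at most $\Lambda-1$ of them, each at most $\sqrt\eta$. ∎

**Remark 3.2.** The vote is at most twice as large as the weighted average size of the sets (Gasparin and Ramdas, 2024a). Take $\eta=\sqrt{8\ln K/T}\le1$. By the standard regret bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2), the total size over $T$ rounds is at most twice that of the best expert plus $\sqrt{2T\ln K}$. For fixed $K$, Theorem 3.1 adds miscoverage at most $2\alpha+O(T^{-1/4})$ at every round.

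**Remark 3.3.** Both upper bounds in this paper control $\beta_1$. They therefore also cover the unrandomized vote, by Markov's inequality. They cover the randomly selected set $\mathcal C_A^{(t)}$ without the factor 2.

## 4 Coverage in the iid setting

The preceding proof loses about $\sqrt\eta$ at each of about $\Lambda$ time scales. Under independence, these losses essentially add in squares.

### 4.1 Comparing recent and old observations

**Lemma 4.1.** *Let $B_1,\dots,B_N$ be iid with law $Q$, where $N=4^Jm_0$ and $J\ge0$. Suppose that a random element $O$ satisfies the mutual information bounds*
$$I(O;B_{\le m}\mid B_{>m})\le\kappa m\quad(m\le N),\qquad\text{where }1/m_0\le\kappa\le1.$$
*Let $h_i\in\{0,1\}$ be a fixed function of $O$, the multiset of all the $B$'s, and $B_i$. Put $\gamma_m=m^{-1}\sum_{i\le m}\mathbb Eh_i$. Then*
$$\gamma_{m_0}\le8\gamma_N+C(J+1)\,\kappa\ln(e/\kappa).$$

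The proof simulates the sample from a pool independent of $O$, and averages several continuations of the simulation, as in Maurey's empirical method. The variance removed by averaging pays for the bias at each scale.

*Proof.* **Step 1: simulation.** Let $p_i$ be the $Q$-density of $B_i$ given $(O,B_{>i})$. Put $\psi(x)=x\ln x-x+1$ and $\kappa_i=\mathbb E\int\psi(p_i)\,dQ$. The chain rule gives $\sum_{i\le m}\kappa_i\le\kappa m$.

Draw $O$. Independently draw a pool of $N$ labelled items $(E_e,\xi_e)$, where the $E_e\sim Q$ and the fair bits $\xi_e$ are all independent. A *run* performs the following for $i=N,\dots,1$.

1. Choose an unused label $e$ uniformly.
2. If $\xi_e=1$, *keep* $e$ with probability $\min\{1,2p_i(E_e)\}$, and otherwise *reject* it. Labels with $\xi_e=0$ are neither kept nor rejected.
3. If $e$ is kept, set $B_i=E_e$. Otherwise draw a *replacement* $B_i$ with $Q$-density $r_i\propto(2p_i-1)_+$.

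Keeping contributes density $\min\{p_i,1/2\}$, and replacement contributes $(p_i-1/2)_+$. Thus $(O,B_1,\dots,B_N)$ has the correct law. Moreover,
$$\mathbb P(\text{rejection at step }i)\le\kappa_i,\qquad
\mathbb E\,\mathrm{KL}(r_iQ\|Q)\le C\kappa_i,\qquad
\mathbb P(p_i(B_i)>2)\le C\kappa_i.\tag{6}$$
These follow from the scalar inequalities $(1/2-x)_+\le\psi(x)$, $\psi((2x-1)_+)\le C\psi(x)$ and $x\mathbf 1\{x>2\}\le C\psi(x)$. For the middle bound, $z=\int(2p_i-1)_+\,dQ$ is at least 1, and $\int\psi((2p_i-1)_+)\,dQ=z\,\mathrm{KL}(r_iQ\|Q)+\psi(z)$.

The *output* of a run is the vector $F$ with $F_e=h_i$ if $e$ is kept at step $i$, and $F_e=0$ otherwise. Let $\mathcal T_m$ be the set of labels used at steps $i\le m$. Write $F[\mathcal T]$ for the average of a vector over $\mathcal T$.

Given $O$ and all the $B$'s, step $i$ was a keep with probability $\min\{1,1/(2p_i(B_i))\}$. This is at least $1/4$ unless $p_i(B_i)>2$. Therefore
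$$\gamma_{m_0}\le4\,\mathbb EF[\mathcal T_{m_0}]+C\kappa,\qquad\mathbb EF[\mathcal T_N]\le\gamma_N.\tag{7}$$

**Step 2: branching.** The *state at age $m$* consists of $O$, the whole pool, and the history of steps $i>m$. It determines $\mathcal T_m$. Put $m_j=4^jm_0$, and define vectors $\Phi_j$ recursively.

- From a state at age $m_0$, complete the run and let $\Phi_0$ be its output.
- From a state at age $m_{j+1}$, a *branch* continues the run to age $m_j$ and then generates $\Phi_j$. Let $\Phi_{j+1}$ be the average of the results of two conditionally independent branches.

Let $u(x)=x-x^2/2$, applied coordinatewise. Set $g_j=\mathbb E\,u(\Phi_j)[\mathcal T_{m_j}]$, where the starting state comes from an ordinary run. Every path through the branches is itself distributed as an ordinary run. Hence
$$g_0=\tfrac12\mathbb EF[\mathcal T_{m_0}],\qquad g_J\le\mathbb EF[\mathcal T_N].$$
By (7), it suffices to prove $g_j\le g_{j+1}+C\kappa\ln(e/\kappa)$.

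Write $m=m_j$ and $M=4m$, and let $\mathcal S$ be the state at age $M$. Let $\Phi,\Phi'$ be the results of the two branches, and let $\mathcal T$ be the set $\mathcal T_m$ of the first branch. Put $G=u(\Phi)-u(\Phi')$, so $|G|\le|\Phi-\Phi'|\le1$.

Given $\mathcal S$, the set $\mathcal T$ is a uniform $m$-subset of $\mathcal T_M$. If it were also conditionally independent of $G$, Hoeffding's bounds and $e^x\le1+x+x^2$ for $|x|\le1$ would give
$$\mathbb E\exp\Big\{\frac m8\big(G[\mathcal T]-G[\mathcal T_M]\big)-\frac m{64}G^2[\mathcal T_M]\Big\}\le1.$$
The actual law has divergence $I(\mathcal T;G\mid\mathcal S)$ from that law. This is at most $I(\mathcal T;\Phi\mid\mathcal S)$, because $\Phi'$ is conditionally independent of $(\mathcal T,\Phi)$. Thus (2) gives
$$\mathbb E\big(G[\mathcal T]-G[\mathcal T_M]\big)\le\frac18\mathbb E(\Phi-\Phi')^2[\mathcal T_M]+\frac8mI(\mathcal T;\Phi\mid\mathcal S).$$
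The branches are conditionally iid, so $\mathbb EG[\mathcal T_M]=0$ and
$$\mathbb EG[\mathcal T]=g_j-\tfrac12\mathbb E\big(u(\Phi)+u(\Phi')\big)[\mathcal T_M].$$
Since $\frac12(u(x)+u(y))+\frac18(x-y)^2=u(\frac{x+y}2)$, we obtain
$$g_j\le g_{j+1}+\frac8mI(\mathcal T;\Phi\mid\mathcal S).\tag{8}$$

**Step 3: counting information.** Cut the first branch into segments at the ages $m_j,\dots,m_0$. At most $2^l$ segments start at age $a=M4^{-l}$, and always $a\ge m_0$. For each segment, record:

1. its set of rejected labels;
2. its number of replacements;
3. its replacements in the order drawn, padded to length $a$ with independent draws from $Q$.

Along any path, the kept labels are those with $\xi_e=1$ that were not rejected. Hence $\mathcal S$ and the records determine the multiset of the $B$'s and the output on every path. They therefore determine $\Phi$.

The first record is a subset of $\mathcal T_M$ with expected size at most $\kappa a$, by (6). By subadditivity and concavity, its entropy given $\mathcal S$ is at most $\kappa a\ln(eM/(\kappa a))$. The second record has entropy at most $\ln(1+a)\le\kappa a\ln(e/\kappa)$, because $\kappa a\ge1$.

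For the third records, make all label choices in the branch in advance; these determine $\mathcal T$. Given the entire history before it is drawn, each list entry has law $r_iQ$ or $Q$. Compare the lists with independent draws from $Q$. The chain rule, convexity of KL and (6) bound their information about $\mathcal T$, given $\mathcal S$, by the sum of $C\kappa a$ over segments.

Altogether,
$$I(\mathcal T;\Phi\mid\mathcal S)\le C\sum_{l\ge0}2^l\kappa M4^{-l}\ln(e4^l/\kappa)\le C\kappa m\ln(e/\kappa).$$
Substituting in (8) completes the proof. ∎

### 4.2 Applying the comparison to COMA

**Theorem 4.2.** *For iid data and every $t$, we have $\beta_1\le\alpha+C\sqrt{\eta\Lambda\ln(e\Lambda)}$.*

*Proof.* Put $\varepsilon=\sqrt{\eta\Lambda\ln(e\Lambda)}\ge\sqrt\eta$, and let $n_0$ be the least power of two with $\eta n_0\ge1$. If $t<n_0$, only terms with $m\le4/\eta$ occur in the proof of Theorem 3.1, so $\beta_1\le\alpha+C\sqrt\eta$. Otherwise (5) gives $\beta_1\le\beta_{n_0}+C\sqrt\eta$, and it remains to bound the upper tail of $\bar f_{n_0}$.

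Let $n=4^Jn_0$ be the largest number of this form not exceeding $\min\{t,4n_0\ln K\}$. Then $J\le1+\Lambda$, and the right side of (4) is at most $4\eta n$.

Fix $1\le x\le1/\varepsilon$. Let $b$ be the largest power of two not exceeding $\varepsilon^{-2}x^{-3/2}$. Then $1\le b\le1/\eta$, so $b$ divides $n_0$. Also,
$$e^{-b(x\varepsilon)^2/2}\le q:=e^{-\sqrt x/4}.$$

Split $V_1,\dots,V_n$ into $N=n/b$ consecutive blocks $B_i$. Let $h_i$ indicate that $A$ flags at least a fraction $\alpha+x\varepsilon/2$ of block $i$, and put $O=(A,V_{>n})$. By independence and (3),
$$I(O;B_{\le m}\mid B_{>m})=I(A;V_{\le mb}\mid V_{>mb})\le\mathrm{KL}(\mathbb P\|\mathbb P_{mb})\le\eta bm.$$
Thus Lemma 4.1 applies with $m_0=n_0/b$ and
$$\kappa=\eta b\le\frac{x^{-3/2}}{\Lambda\ln(e\Lambda)}.$$

Under $\mathbb P_{n_0}$, given $\bar f_{n_0}\ge\alpha+x\varepsilon$, each $h_i$ with $i\le m_0$ equals one with probability at least $1-q\ge1-e^{-1/4}$. By (3), the laws $\mathbb P$ and $\mathbb P_{n_0}$ agree within a factor $e^2$. Hence
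$$\mathbb P(\bar f_{n_0}\ge\alpha+x\varepsilon)\le C\gamma_{m_0}.$$

Under $\mathbb P_t$, given $(A,D^{(t)})$, the flags are uniformly permuted, so each $h_i$ has mean at most $q$. For nonnegative increasing functions of disjoint coordinates of a uniformly permuted vector, the expected product is at most the product of the expectations (Joag-Dev and Proschan, 1983). Therefore $\mathbb E_t\exp(\sum_{i\le N}h_i)\le e^{2qN}$, and (2) gives $\gamma_N\le2q+4\kappa$.

The lemma now yields
$$\mathbb P(\bar f_{n_0}\ge\alpha+x\varepsilon)\le C\big(e^{-\sqrt x/4}+x^{-3/2}\ln(ex)\big).$$
The probability is zero for $x>1/\varepsilon$. Integrating over $x\ge1$ gives $\beta_{n_0}\le\alpha+C\varepsilon$. ∎

## 5 Lower bounds

### 5.1 Constructing experts

In all constructions, the label space is $[0,1]$ and $Y\equiv0$. At any round $r\ge1/\alpha$, we may prescribe an expert's loss $\ell\in[0,1]$ and up to $\alpha r$ flagged points, as functions of the multiset of the first $r$ covariates.

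To do so, give a point with label 0 the score 1 if it is to be flagged, and 0 otherwise. Give labels in $(0,\ell]$ the score 0, and labels above $\ell$ the score 2. The conformal set is then $(0,\ell]$ if the test point is flagged and $[0,\ell]$ otherwise. Before round $1/\alpha$, all sets equal $[0,1]$. Losses that we do not specify are equal across experts.

In the next two proofs, experts come in pairs. Each covariate carries an extra bit, and a *rule* selects some points at round $t$. The two experts of a rule have identical losses. Each flags the selected points that carry one particular value of the bit. At most one expert in each pair errs, so (1) becomes
$$\mathbb P(Y^{(t)}\notin\mathcal C_M^{(t)})=\mathbb P(\text{the rule of }A\text{ selects the test point}).\tag{9}$$

### 5.2 The iid setting

**Theorem 5.1.** $\Gamma_{\rm iid}\ge c\min\{1,\sqrt{\eta\Lambda}\}$.

The weights will learn the phases of about $\log_2K$ random walks. Walks learned earlier move more slowly, so all the phases remain informative at round $t$.

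*Proof.* Put $d=\lfloor\log_2K\rfloor-1$ and $b=\lceil1/\eta\rceil$. A covariate consists of independent uniform variables $\sigma\in\{\pm1\}^d$ and $\zeta\in[0,1]$, together with an independent fair extra bit. For $a\le d$, define
$$\omega_a=(ab)^{-1/2},\qquad\Theta_a^{(r)}=\omega_a\sum_{i\le r}\sigma_a^{(i)}.$$

Rules are indexed by $\tau\in\{\pm1\}^d$. In the $b$ rounds with $(a-1)b<t-r\le ab$, rule $\tau$ has loss $(1-\tau_a\cos\Theta_a^{(r)})/2$. Let $R_a=\frac\eta2\sum_r\cos\Theta_a^{(r)}$, summed over these rounds.

Given the data, the rule $\hat\tau$ of $A$ has independent coordinates with means $\tanh R_a$. Each $R_a$ depends only on coordinate $a$ of the data. The variables $\hat\tau_a\sigma_a^{(t)}\sin\Theta_a^{(t)}$ are therefore independent. By the addition formula for the sine, their means are
$$\mu_a=\sin\omega_a\cdot\mathbb E\big[\tanh(R_a)\cos\Theta_a^{(t-1)}\big].$$

For $r\le r'$,
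$$\mathbb E\big[\cos\Theta_a^{(r)}\cos\Theta_a^{(r')}\big]=\tfrac12(\cos\omega_a)^{r'-r}\big(1+(\cos2\omega_a)^r\big).$$
For a fixed lag $r'-r\le ab$, the limit as $r\to\infty$ lies in $[1/4,1/2]$. Put $\rho=\eta b/2\in[1/2,1]$. Since $|R_a|\le\rho$ and $|\tanh R_a-R_a|\le\rho R_a^2/3$,
$$\liminf_{t\to\infty}\mathbb E\big[\tanh(R_a)\cos\Theta_a^{(t-1)}\big]\ge\frac\rho4-\frac{\rho^3}6\ge\frac1{24}.$$
For large $t$, it follows that $\mu_a\ge\omega_a/30$, and so
$$\|\mu\|_2^2\ge\frac1{900b}\sum_{a\le d}\frac1a\ge c\eta\Lambda.$$

Put $s=\min\{1,\|\mu\|_2\}$ and $\lambda=s\mu/\|\mu\|_2^2$. Then $\|\lambda\|_2\le1$ and $\lambda\cdot\mu=s$. With $\mathrm i=\sqrt{-1}$, define
$$h_\tau(\sigma)=\operatorname{Im}\prod_{a\le d}\big(1+\mathrm i\lambda_a\tau_a\sigma_a\sin\Theta_a^{(t)}\big).$$
This function is odd in $\sigma$, and $|h_\tau|\le e^{1/2}<2$.

Fix $p\in[\alpha,2\alpha)$ and put $\delta=\min\{\alpha,1-2\alpha\}/2$. Rule $\tau$ selects the points with $\zeta\le p+\delta h_\tau(\sigma)$, a threshold in $[0,1]$. Apply the Glivenko–Cantelli theorem to $\zeta$ for each value of $\sigma$ and of the extra bit. It shows that the fraction flagged by each expert tends in probability to $p/2<\alpha$. On the event that some fraction would exceed $\alpha$, select nothing.

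By (9), the miscoverage is
$$p+\delta\operatorname{Im}\prod_a(1+\mathrm i\lambda_a\mu_a)-o(1).$$
The product has modulus at least 1 and argument $\sum_a\arctan(\lambda_a\mu_a)\in[\pi s/4,s]$. Its imaginary part is thus at least $s/2$. Let $t\to\infty$ and then $p\uparrow2\alpha$. ∎

### 5.3 The exchangeable setting

**Theorem 5.2.** $\Gamma_{\rm ex}\ge c\min\{1,\sqrt\eta\,\Lambda\}$.

*Proof.* Put $L=\min\{\Lambda,\eta^{-1/2}\}$, so the claim is $\Gamma_{\rm ex}\ge c\sqrt\eta L$. Theorem 5.1 already gives $\Gamma_{\rm ex}\ge c\sqrt\eta$. We may therefore assume that $L$ exceeds a sufficiently large constant depending on $\alpha$.

Put $p=2\alpha$, $k=\lfloor K/2\rfloor$ and $b=\lceil1/\eta\rceil$. Choose $n\ge b$ such that
$$\eta n\le\ln\frac{k-1}8,\qquad H:=\sum_{u=b}^n\frac1u\in[L/4,L/2].\tag{10}$$
This is possible because $H$ grows in steps of at most 1, and the largest $n$ allowed by the first condition gives $H\ge\ln(\frac12\ln\frac{k-1}8)\ge\Lambda/2$.

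**The population.** Covariates are vectors in $\{0,1\}^k$ with an extra bit, and rule $j$ selects those whose $j$th coordinate is 1. Let $\pi$ be the product Bernoulli$(p)$ law. Form a fixed population of size $t$ with $\lfloor t\pi(v)/2\rfloor$ copies of each nonzero vector $v$ for each value of the bit. Fill the remaining places with zero vectors, and present the population in uniformly random order. Each expert flags at most $\alpha t$ points.

For one rule, let $x_i$ indicate that it selects $V_i$, and put $S_u=x_1+\dots+x_u$. Since the population is fixed, $S_u$ is determined by the multiset of the first $t-u$ covariates. The loss at round $t-u$ may therefore depend on $S_u$.

As $t\to\infty$, the indicators $x_1,\dots,x_n$ of all $k$ rules converge jointly to independent Bernoulli$(p)$ variables. The probability (9) will be the expectation of a fixed function of these indicators, so we work in this limit.

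**The losses.** Let $Q_0$ be the law of $(x_1,\dots,x_n)$, and put $\lambda_u=\sqrt\eta/(2u)$. Let $Q_*$ be the tilt of $Q_0$ by $\exp(\sum_{u=b}^n\lambda_uS_u)$. This is a product law. It raises the log-odds of each of $x_1,\dots,x_b$ by $\theta=\sqrt\eta H/2\le1$, so
$$Q_*(x_1=1)-p\ge p(1-p)(1-e^{-\theta})\ge p(1-p)\sqrt\eta H/4.\tag{11}$$

Put $\Delta_u=S_u-\mathbb E_*S_u$. For $b\le u\le n$, give the rule the loss
$$\tfrac12-\operatorname{clip}(\lambda_u\Delta_u/\eta)$$
at round $t-u$, where clip truncates to $[-1/2,1/2]$. The resulting unnormalized weight $w$ lies in $[e^{-\eta n},1]$ and is nondecreasing in each $x_i$.

Let $Q_w\propto wQ_0$. Since $|\operatorname{clip}(y)-y|\le y^2/2$, we have $dQ_w/dQ_*\propto e^R$ with
$$|R|\le\Xi/8,\qquad\Xi=\sum_{u=b}^n\Delta_u^2/u^2.$$

The variable $\Xi$ is a quadratic form in the centered bits. Its matrix $\mathbf M$ has trace $H$, and has operator norm at most 4 by Hardy's inequality. In particular, $\mathbb E_*\Xi\le H/4$. Write $e^{\Xi/4}$ as a Gaussian average of exponentials of linear forms, and apply Hoeffding's bound. With $g$ a standard Gaussian vector, this gives
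$$\mathbb E_*e^{\Xi/4}\le\mathbb Ee^{g^\top\mathbf Mg/16}=\det(\mathbf I-\mathbf M/8)^{-1/2}\le e^{H/8}.$$

Let $\mathcal K=\mathrm{KL}(Q_w\|Q_*)$. By (2), $\mathbb E_w\Xi\le4\mathcal K+H/2$. Jensen's inequality then gives
$$\mathcal K\le\mathbb E_wR-\mathbb E_*R\le\mathcal K/2+3H/32,$$
so $\mathcal K\le3H/16$.

Both $Q_w$ and $Q_*$ are symmetric in $x_1,\dots,x_b$. Applying (2) and Hoeffding's bound to $S_b$ shows that their means of $x_1$ differ by at most $\sqrt{\mathcal K/(2b)}\le\sqrt{\eta H}$. Since $H$ is large, (11) gives
$$Q_w(x_1=1)-p\ge c\sqrt\eta H.\tag{12}$$

**Normalizing the weights.** Let $\Sigma$ be the total weight of the other $k-1$ rules. Let $w^+\ge w^-$ be the values of $w$ when $x_1$ is set to 1 and 0. By (9) and independence, the excess miscoverage is
$$\begin{aligned}
k\,\mathbb E\frac{(x_1-p)w}{w+\Sigma}
&=kp(1-p)\,\mathbb E\frac{\Sigma(w^+-w^-)}{(w^++\Sigma)(w^-+\Sigma)}\\
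&\ge k\,\mathbb E\Big[\frac\Sigma{(1+\Sigma)^2}\Big]\,\mathbb E[w]\,\big(Q_w(x_1=1)-p\big).
\end{aligned}$$

By (10), $\nu=(k-1)\mathbb Ew\ge8$. Also $\operatorname{Var}\Sigma\le\nu$, so Chebyshev's inequality puts $\Sigma$ in $[\nu/2,3\nu/2]$ with probability at least $1/2$. On that event, $\Sigma/(1+\Sigma)^2\ge1/(2\nu)$. The excess is therefore at least a quarter of the left side of (12). ∎

**Remark 5.3.** If $\eta\to0$ with $\Lambda\asymp\eta^{-2/3}$, then $\Gamma_{\rm iid}\to0$ while $\Gamma_{\rm ex}\ge c$. The finite population is essential. By de Finetti's theorem, Theorem 4.2 also holds for infinite exchangeable sequences.

## 6 COMA with AdaHedge weights

AdaHedge (de Rooij et al., 2014) sets the learning rate to $\ln K$ divided by the sum of past mixability gaps. We use only that each gap lies between zero and the loss range of its round. The following example adapts the modular-sum construction of Bian and Barber (2023).

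**Proposition 6.1.** *Let $K>1/\alpha$. For every $T$, there are iid data and $K$ full conformal experts with losses in $[0,1]$ such that COMA with AdaHedge satisfies*
$$\mathbb P(Y^{(t)}\in\mathcal C_M^{(t)})\le Ke^{-2t(\alpha-1/K)^2}\qquad\text{for all }1+1/\alpha\le t\le T.$$

*Proof.* Let the covariates be uniform on $\mathbb Z_K$, and let $\Sigma_r$ be the sum of the first $r$ modulo $K$. Choose $\delta\in(0,1/2)$ with $(1-2\delta)\ln K\ge\ln(K-1)$.

At round $r\ge1/\alpha$, expert $k\in\mathbb Z_K$ has loss $\delta^{T-r}\mathbf 1\{k\ne\Sigma_r\}$. It flags the points with covariate $\Sigma_r-k$, unless there are more than $\alpha r$ of them, in which case it flags nothing.

After round $r$, expert $\Sigma_r$ leads every other expert by at least $\delta^{T-r}(1-2\delta)/(1-\delta)$. The mixability gaps sum to at most $\delta^{T-r}/(1-\delta)$. The leader's next weight is thus at least $K-1$ times each other weight, so it is at least $1/2$.

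At round $t=r+1$, the test covariate equals $\Sigma_t-\Sigma_r$. The leader therefore flags it, and the vote misses, unless some residue occurs more than $\alpha t$ times. Hoeffding's bound and a union bound finish the proof. ∎

## 7 Conclusion

With bounded losses and a small constant learning rate, COMA is approximately valid at every round without a correlation assumption. The loss of coverage scales as $\sqrt\eta$. Its dependence on the number of experts is very mild but cannot be removed, and it differs between iid and exchangeable data. With AdaHedge, some further assumption is necessary, because rapidly growing losses let a single round decide the vote.

The lower bounds use artificial scores, so they describe the limits of assumption-free guarantees rather than typical behavior. One gap remains: our iid bounds differ by the factor $\sqrt{\ln(e\Lambda)}$, and we do not know whether it can be removed.
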